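\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{objective}{Objective}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|}

\title{Tight Linear Convergence Rates for the Stochastic Average Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case linear rates of the Stochastic Average Newton method (SAN) and its variant SANA on sums of $n$ smooth strongly convex functions with condition number $\kappa$. The existing guarantee has a complexity factor of at least $n^3\kappa^3$. It rests on an assumption which, if required from every starting point, forces all the Hessians to coincide at the solution. We remove this assumption. With the best constant rescaling of the losses, the complexity factor is $\Theta(n+\sqrt{n\kappa})$ for quadratics, $\Theta(n+\kappa)$ for L2-regularized generalized linear models, and $\Theta(n+n^{1/3}\kappa)$ in general. The upper bounds are global and use the unit step size. The lower bounds hold for every step size and scaling. We also prove that SAN, with its default parameters and no rescaling, converges globally on normalized logistic regression with regularization $1/n$.
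\end{abstract}

\section{Introduction}

We study the finite sum problem
\begin{equation}\label{eq:problem}
w^*=\operatorname*{argmin}_{w\in\R^d} f(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w),
\end{equation}
where each $f_i$ is $\mu$-strongly convex and $L$-smooth. Let $\kappa=L/\mu$. SVRG \citep{svrg} and SAGA \citep{saga} reach accuracy $\varepsilon$ with $O((n+\kappa)\log(1/\varepsilon))$ gradients. We call the coefficient of the logarithm the \emph{complexity factor}. Acceleration lowers it to $n+\sqrt{n\kappa}$ \citep{katyusha}.

\citet{san} introduced SAN and SANA, two Newton methods that read one $f_i$ per iteration. On generalized linear models (GLMs), an iteration of SAN costs $O(d)$ on average, and in their experiments it competes with variance reduced gradient methods. Their main result (Theorem 4.9) bounds the mean squared error by a multiple of $(1-\gamma\rho)^k$, where $\gamma$ is the step size and
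\begin{equation}\label{eq:old}
\frac1\rho=\frac{14n^3(2+L^2)^2\max\{1,L^3\}}{\min\{1,\mu^3\}}\ \geq\ 56\,n^3\kappa^3 .
\end{equation}
The theorem assumes an inequality between successive random surrogate functions, and this inequality also determines $\gamma$. Chen et al.\ ask for rates closer to those of variance reduced methods. This suggests the following goal.

\begin{objective}
Prove global convergence of SAN and SANA under conditions that can be checked on the $f_i$, with rates that cannot be improved.
\end{objective}

We know of no later improvement of \eqref{eq:old}. Other incremental Newton methods \citep{nim,snm} maintain a $d\times d$ model of the full Hessian. Preconditioned variance reduction \citep{promise,svrn} relies on a batch estimate of that Hessian. Recent optimal second order methods for finite sums assume Lipschitz Hessians, at least on average \citep{tk}. These analyses do not cover SAN, whose preconditioner and gradient come from the same single sample, so that their product is biased.

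The closest analysis is that of Point-SAGA \citep{pointsaga}, which evaluates an exact proximal operator of one $f_i$ per iteration. With unit step size its complexity factor is $O(T)$ \citep[Corollary 1]{cr}, where
\begin{equation}\label{eq:T}
T:=n(1+L)+\frac1\mu .
\end{equation}
A step of SAN is a single Newton iteration on a similar proximal problem. The question is when the error of this linearization can be tolerated far from the solution.

Our contributions are as follows.
\begin{itemize}
\item We prove that SAN and SANA converge globally with factor $O(T/\gamma)$ under any one of three checkable conditions (Theorem~\ref{thm:main}). Every problem \eqref{eq:problem} satisfies one of them after the losses are multiplied by a constant.
\item Without these conditions, the same rate holds asymptotically on almost every convergent run. In particular it holds under the hypotheses of Chen et al.\ (Corollary~\ref{cor:local}).
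\item We show that $T/\gamma$ is optimal, and that beyond an explicit threshold on $L$ no step size gives a uniform rate (Theorem~\ref{thm:lower}). Together, these results give Table~\ref{tab}.
\end{itemize}

\begin{table}[t]
\centering
\caption{Best complexity factor of SAN and SANA applied to $\eta f_1,\dots,\eta f_n$, over all scalings $\eta$ and step sizes $\gamma$. Each is attained with $\gamma=1$. The earlier conditional bound \eqref{eq:old} is at least $56n^3\kappa^3$ in every row.}\label{tab}
\begin{tabular}{lll}
\toprule
class of problems & complexity factor & order of $\eta$\\
\midrule
quadratics & $\Theta(n+\sqrt{n\kappa})$ & $1/\sqrt{n\mu L}$\\
L2-regularized GLMs & $\Theta(n+\kappa)$ & $1/L$\\
all smooth strongly convex sums & $\Theta(n+n^{1/3}\kappa)$ & $1/(n^{1/3}L)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:methods} recalls the methods and examines the earlier assumption. Section~\ref{sec:rates} states the rates. The proofs are in the Appendix. Our standing assumption is the following.

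\begin{assumption}\label{ass}
We have $n\geq3$ and $0<\mu\le L$. Each $f_i$ is $C^2$, with $\mu I\preceq\nabla^2f_i(w)\preceq LI$ for all $w\in\R^d$.
\end{assumption}

\section{Function splitting methods}\label{sec:methods}

\subsection{SAN and SANA in a common form}

Both methods act on $x=(w,\alpha_1,\dots,\alpha_n)\in\R^{(n+1)d}$. With $s:=\sum_i\alpha_i$, they seek the zero
\[
x^*=(w^*,\nabla f_1(w^*),\dots,\nabla f_n(w^*))\quad\text{of}\quad F(x)=(s/n,\ \nabla f_1(w)-\alpha_1,\ \dots,\ \nabla f_n(w)-\alpha_n).
\]
As in Theorem 4.9 of \citet{san}, SAN uses the averaging probability $1/(n+1)$. Set
\[
(\chi,\delta,N)=(1,\,1,\,n+1)\ \text{ for SAN},\qquad (\chi,\delta,N)=(0,\,1-\tfrac1n,\,n)\ \text{ for SANA}.
\]
Thus $1-\delta=(1-\chi)/n$, $\delta\ge2/3$ and $N\le 4n/3$. For $j=1,\dots,n$, the \emph{move} $x^+=M_j(x)$ is
\begin{equation}\label{eq:move}
\begin{gathered}
d_j=-(\delta I+\nabla^2f_j(w))^{-1}(\nabla f_j(w)-\alpha_j),\\
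w^+=w+d_j,\qquad \alpha_j^+=\alpha_j-\delta d_j,\qquad \alpha_i^+=\alpha_i+(1-\delta)d_j\quad(i\ne j).
\end{gathered}
\end{equation}
SAN also has the \emph{averaging move} $M_0$, which keeps $w$ and subtracts $s/n$ from every $\alpha_i$. At each iteration, the method draws one of its $N$ moves $J$ uniformly and independently, and sets
\[
x^{k+1}=(1-\gamma)x^k+\gamma M_J(x^k),\qquad\gamma\in(0,1].
\]
SANA is initialized with $s=0$ and preserves this equality. All states of SANA below are understood to satisfy it.

Applying a method to $\eta f_1,\dots,\eta f_n$, with $\eta>0$, is called \emph{rescaling}. It changes neither $w^*$, nor $\kappa$, nor the cost of an iteration.

\paragraph{Quadratics and generalized linear models.}
We use two measures of structure. The first is
\[
\Delta:=\max_i\sup_{w,w'}\nm{\nabla^2f_i(w)-\nabla^2f_i(w')},
\]
which vanishes for quadratics. The second is any $\Lambda\in[0,L]$ for which we can write
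\begin{equation}\label{eq:dec}
f_i(w)=\sum_{l=1}^d\phi_{il}(\ip{a_{il},w})+q_i(w),\qquad \nabla^2q_i\preceq\Lambda I,\qquad i=1,\dots,n.
\end{equation}
Here $\phi_{il}$ and $q_i$ are convex and $C^2$, and $(a_{il})_l$ is an orthonormal basis that may depend on $i$. The choice $\Lambda=L$ is always valid. An \emph{L2-regularized GLM} has $f_i(w)=\phi_i(\ip{a_i,w})+\frac\mu2\nm w^2$ with $\phi_i$ convex. It admits $\Lambda=0$: take a basis with one vector parallel to $a_i$.

\subsection{The surrogate assumption}

Let $W_k=\operatorname{Diag}(\nabla^2f_j(w^k),I,\dots,I)$ if a move $j\ge1$ is drawn at iteration $k$, and $W_k=I$ for the averaging move. Let $\hat f_k(x)=\frac12\nm{F'(x^k)^{-1}F(x)}^2_{W_k}$. The bound \eqref{eq:old} is proved for $\gamma=1/\hat L$, assuming that for all $k$ and $x$
\begin{equation}\label{eq:sur}
\hat f_{k+1}(x)\le\hat f_k(x^k)+\ip{\nabla\hat f_k(x^k),x-x^k}+\tfrac{\hat L}2\nm{x-x^k}^2_{W_k}.
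\end{equation}

\begin{proposition}\label{prop:sur}
If \eqref{eq:sur} holds almost surely from every starting point, then $\nabla^2f_1(w^*)=\dots=\nabla^2f_n(w^*)$. For SAN, these matrices all equal $I$.
\end{proposition}

So \eqref{eq:sur} cannot give global convergence for ridge or logistic regression once two data vectors are linearly independent.

\section{Linear convergence rates for SAN and SANA}\label{sec:rates}

\subsection{Upper bounds}

\begin{theorem}\label{thm:main}
There are absolute constants $c\in(0,\frac12]$ and $C\ge1$ with the following property. Let Assumption~\ref{ass} and one of these conditions hold:
\begin{itemize}
\item[\rm(a)] $\Delta\sqrt\kappa\le1/11$;
\item[\rm(b)] $L\le c$ and $\Lambda L^2\le c\,(\mu+1/n)$;
\item[\rm(c)] $\Lambda=0$, $\mu\ge1/n$, $L\le0.55$ and $n\ge200$.
\end{itemize}
Then for every $\gamma\in(0,1]$, every $x^0$ and every $k$, the iterates of SAN and of SANA satisfy
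\[
\E\nm{x^k-x^*}^2\le CT\Big(1-\frac{\gamma}{CT}\Big)^k\nm{x^0-x^*}^2,\qquad T=n(1+L)+\frac1\mu .
\]
The contraction factor can be taken to be $1-\gamma/(8T)$ in case {\rm(a)}, and $1-\gamma/(28N)$ in case {\rm(c)}.
\end{theorem}

Case (a) includes all quadratics. Case (b) includes every problem after rescaling. Its constant $c$ is very small, and we have not optimized it.

Case (c) gives practical constants. Logistic regression with $\nm{a_i}^2\le2$, L2 regularization $1/n$ and $n\ge200$ satisfies it. It covers the L2 experiments of \citet{san} with their exact parameters on five of their eight datasets: \texttt{phishing}, \texttt{webspam}, \texttt{epsilon}, \texttt{rcv1} and \texttt{real-sim}. For these they report $L\le0.5001$.

The proof of (a) adapts the Lyapunov function of Point-SAGA \citep{pointsaga,cr}. The proof of (c) adapts the dual ascent estimate of \citet{sdca}. Case (b) is the hardest, because strong convexity may be too weak to absorb the linearization error when $\mu\ll1/n$. There we measure the error from a moving reference point, obtained by minimizing the Lyapunov function. This is inspired by the use of Moreau envelopes in \citet{dd}. We also average lower models of the $f_i$, an idea familiar from MISO \citep{miso}.

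\begin{corollary}\label{cor:local}
Let only Assumption~\ref{ass} hold, and let $\gamma\in(0,1]$. Almost surely on the event $\{x^k\to x^*\}$,
\[
\sup_k\ \Big(1-\frac\gamma{8T}\Big)^{-k}\nm{x^k-x^*}^2<\infty .
\]
The probability of this event tends to $1$ as $x^0\to x^*$. It equals $1$ under the hypotheses of Theorem 4.9 of \citet{san}.
\end{corollary}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Fix $n\ge3$, $0<\mu\le L$, $\gamma\in(0,1]$, and either method. The problems below satisfy Assumption~\ref{ass}.
\begin{itemize}
\item[\rm(i)] There are a quadratic problem with $d=1$ and a point $x^0\ne x^*$ such that, for all $k$,
\[\E\nm{x^k-x^*}^2\ge(1-3\gamma/T)^{2k}\nm{x^0-x^*}^2.\]
\item[\rm(ii)] Let $\gamma L\ge8(1+\mu)$. For each $k$ there are an L2-regularized GLM and a point $x^0\neq x^*$ such that
\begin{equation}\label{eq:growth}
\E\nm{x^k-x^*}^2\ge(1+\gamma/N)^{2k}\nm{x^0-x^*}^2 .
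\end{equation}
\item[\rm(iii)] Let $\Lambda\le L\le1$ and $\Lambda L^2\ge2\cdot10^5(\mu+1/n)$. For each $k$ there are a problem of the form \eqref{eq:dec} with $d=2$ and a point $x^0\ne x^*$ such that \eqref{eq:growth} holds.
\end{itemize}
\end{theorem}

By (iii), the threshold on $\Lambda L^2$ in Theorem~\ref{thm:main}(b) is sharp up to a constant, however small $\gamma$ is. In particular, one cannot simply delete \eqref{eq:sur} from the theorem of Chen et al. The problems in (ii) and (iii) depend on $k$. They exclude bounds that are uniform over the class, but they do not show that a single problem diverges forever.

\subsection{Complexity after rescaling}

Fix $n,\mu,L$ and a class of problems satisfying Assumption~\ref{ass}, in arbitrary dimension. Call $t>0$ \emph{achievable} if there are $\eta>0$, $\gamma\in(0,1]$ and $K<\infty$ such that the method rescaled by $\eta$ satisfies
\[
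\E\nm{x^k-x^*}^2\le K\exp(-k/t)\nm{x^0-x^*}^2
\]
for all problems in the class, all $x^0$ and all $k$. Here $x^*$ refers to the rescaled problem.

\begin{corollary}\label{cor:complexity}
For both SAN and SANA, the infimum of the achievable $t$ is, up to absolute constants,
\[
n+\sqrt{n\kappa}\ \text{ for quadratics},\qquad n+\kappa\ \text{ for L2-regularized GLMs},\qquad n+n^{1/3}\kappa\ \text{ for all problems}.
\]
These orders are achieved with $\gamma=1$ and $K=O(t)$.
\end{corollary}

\section{Conclusion}

After rescaling, SAN and SANA converge globally with unit step size on every smooth strongly convex finite sum. They have the accelerated complexity factor on quadratics and the factor of SAGA on L2-regularized GLMs. On general problems they match SAGA exactly when $\kappa=O(n^{2/3})$ or $n=O(1)$. This answers the question of Chen et al. Some questions remain:
\begin{itemize}
\item finding practical constants in Theorem~\ref{thm:main}(b);
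\item deciding whether Lipschitz Hessians improve the factor $n^{1/3}$, since our hard problems have rapidly varying Hessians;
\item choosing $\eta$ adaptively, since our choices use $L$, and also $\mu$ for quadratics.
\end{itemize}

\appendix
\part*{Appendix}

Section~\ref{app:sur} proves Proposition~\ref{prop:sur}. Section~\ref{app:upper} proves the upper bounds. Section~\ref{app:lower} proves the lower bounds and Corollary~\ref{cor:complexity}. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Proof of Proposition~\ref{prop:sur}}\label{app:sur}

Fix $w$. Let $H_j=\nabla^2f_j(w)$ for $j\ge1$, and $H_0=I$. Averaging the last $n$ block rows of the Newton system and adding the first shows that the $w$-block of $F'(x)^{-1}F(x)$ is $g=\nabla^2f(w)^{-1}\nabla f(w)$, whatever the $\alpha_i$ are.

Take two moves $i,j$. Start from $w^0=w$ and $s=0$, with $\alpha^0_j=\nabla f_j(w)$ if $j\ge1$. With positive probability the first two moves are $j$ and then $i$, and in that case $x^1=x^0$. Inequality \eqref{eq:sur} with $k=0$ and $x=x^0$ then reads $\ip{g,H_ig}\le\ip{g,H_jg}$. Exchanging $i$ and $j$ gives equality.

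Now put $w=w^*+t\xi$ and let $t\to0$. Since $g/t\to\xi$, the matrices $H_i$ and $H_j$ at $w^*$ have the same quadratic form. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:local}}\label{app:upper}

\subsection{Preliminaries}

Write $D_h(u,w)=h(u)-h(w)-\ip{\nabla h(w),u-w}$. For a convex $L$-smooth function $h$ we use the standard inequalities
\begin{equation}\label{eq:coco}
\nm{\nabla h(w)-\nabla h(u)}^2\le L\ip{w-u,\nabla h(w)-\nabla h(u)},\qquad \nm{\nabla h(w)-\nabla h(u)}^2\le2LD_h(u,w).
\end{equation}
If $h$ is also $\mu$-strongly convex, then $\nabla h$ is a bijection, and the conjugate $h^*$ is $1/L$-strongly convex and $1/\mu$-smooth. We also use $\frac\mu2\nm{u-w^*}^2\le f(u)-f(w^*)\le\frac1{2\mu}\nm{\nabla f(u)}^2$.

For a function $V$ of the state, let $\cA V(x)=\sum_J[V(M_J(x))-V(x)]$, summed over the $N$ moves. If $V$ is convex, then
\begin{equation}\label{eq:drift}
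\E[V(x^{k+1})\mid x^k]\le V(x^k)+\tfrac\gamma N\cA V(x^k).
\end{equation}

Given reference points $u,y_1,\dots,y_n\in\R^d$, set
\[
e=w-u,\qquad v_i=\alpha_i-y_i,\qquad \tilde v_j=v_j-\delta d_j,\qquad\bar y=\frac1n\sum_iy_i,
\]
\[
\cE=\frac\delta2\nm e^2+\frac\chi2\nm{e+s}^2+\frac12\sum_i\nm{v_i}^2 .
\]

\begin{lemma}\label{lem:energy}
With $u$ and $y$ fixed, a move $j\ge1$ changes $\cE$ by
\[
\ip{e,\delta d_j}-\ip{\tilde v_j,d_j}-(1-\chi)\ip{\bar y,d_j}.
\]
The averaging move changes $\cE$ by at most $-\ip{e,s}-\frac12\nm s^2+\frac n2\nm{\bar y}^2$.
\end{lemma}

\begin{proof}
Move $j$ preserves $\chi(e+s)$ and changes $\frac\delta2\nm e^2$ by $\ip{e,\delta d_j}+\frac\delta2\nm{d_j}^2$. We have $(1-\delta)\sum_iv_i=-(1-\chi)\bar y$ and $\delta^2+(n-1)(1-\delta)^2=\delta$. Hence $\frac12\sum_i\nm{v_i}^2$ changes by
\begin{equation}\label{eq:vchange}
-\ip{v_j,d_j}+\tfrac\delta2\nm{d_j}^2-(1-\chi)\ip{\bar y,d_j}.
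\end{equation}
Adding gives the first claim. The averaging move replaces $e+s$ by $e$. It changes $\frac12\sum_i\nm{v_i}^2$ by $\ip{\bar y,s}-\frac1{2n}\nm s^2\le\frac n2\nm{\bar y}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:a}

Take $u=w^*$ and $y_i=\nabla f_i(w^*)$, so that $\bar y=0$ and $\sum_iv_i=s$. Define
\[
V=2\cE+\frac\mu2\nm e^2+\frac\delta{2L}\sum_i\nm{v_i}^2 .
\]
Let $e_j=e+d_j$. By Lemma~\ref{lem:energy}, move $j$ changes $\cE$ by $\ip{e,v_j}-\ip{e_j,\tilde v_j}$. By \eqref{eq:vchange}, it changes $\delta\sum_i\nm{v_i}^2$ by $\nm{\tilde v_j}^2-\nm{v_j}^2$. Averaging does not increase this last sum. The term $\sum_j\ip{e,v_j}=\ip{e,s}$ vanishes for SANA, and is cancelled by the averaging move for SAN. Therefore
\[
\cA V\le-\nm s^2-\frac{n\mu}2\nm e^2-\frac1{2L}\sum_j\nm{v_j}^2+\sum_jR_j,\qquad
R_j=\frac\mu2\nm{e_j}^2+\frac1{2L}\nm{\tilde v_j}^2-2\ip{e_j,\tilde v_j}.
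\]

By \eqref{eq:move}, $\alpha_j-\delta d_j=\nabla f_j(w)+\nabla^2f_j(w)d_j$. Thus
\[
\tilde v_j=g_j+\zeta_j,\qquad g_j=\nabla f_j(w+d_j)-\nabla f_j(w^*),\qquad\nm{\zeta_j}\le\Delta\nm{d_j}.
\]
Since $\delta d_j=v_j-g_j-\zeta_j$ and $\delta-\Delta\ge\frac12$, we get $\nm{d_j}\le2(\nm{v_j}+\nm{g_j})$. So $\nm{\zeta_j}^2\le8\Delta^2(\nm{v_j}^2+\nm{g_j}^2)$. Strong convexity, \eqref{eq:coco} and Young's inequality give
\[
2\ip{e_j,g_j}\ge\mu\nm{e_j}^2+\tfrac1L\nm{g_j}^2,\quad
-2\ip{e_j,\zeta_j}\le\tfrac\mu2\nm{e_j}^2+\tfrac2\mu\nm{\zeta_j}^2,\quad
\nm{\tilde v_j}^2\le\tfrac32\nm{g_j}^2+3\nm{\zeta_j}^2 .
\]
As $28\Delta^2/\mu\le1/(4L)$, it follows that $R_j\le-\frac1{4L}\nm{g_j}^2+\frac7{2\mu}\nm{\zeta_j}^2\le\frac1{4L}\nm{v_j}^2$. Hence
\[
\cA V\le-D,\qquad D:=\nm s^2+\frac{n\mu}2\nm e^2+\frac1{4L}\sum_j\nm{v_j}^2 .
\]
On the other hand,
\[
V\le\Big(3+\frac\mu2\Big)\nm e^2+2\nm s^2+\Big(1+\frac1{2L}\Big)\sum_j\nm{v_j}^2\le\max\Big\{\frac{6+\mu}{n\mu},\,2+4L\Big\}D\le\frac{8T}ND .
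\]
By \eqref{eq:drift}, $\E V(x^k)$ contracts by the factor $1-\gamma/(8T)$. Finally, $\nm s^2\le n\sum_j\nm{v_j}^2$ gives $\frac23\nm{x-x^*}^2\le V\le3T\nm{x-x^*}^2$. \qed

\subsection{Proof of Corollary~\ref{cor:local}}

Section~\ref{app:a} uses the bound on the variation of $\nabla^2f_j$ only on the segment $[w,w+d_j]$. The Hessians are continuous, and $d_j\to0$ as $x\to x^*$. So there is $r>0$ such that the one-step contraction holds whenever $V(x^k)\le r$.

For an integer $k_0\geq0$, let $\tau=\inf\{k\ge k_0:V(x^k)>r\}$. The process
\[
(1-\gamma/(8T))^{-\min\{k,\tau\}}\,V(x^{\min\{k,\tau\}}),\qquad k\ge k_0,
\]
is a nonnegative supermartingale, so it is almost surely bounded. If $x^k\to x^*$, then $\tau=\infty$ for some $k_0$. This proves the rate.

For $k_0=0$, the maximal inequality gives $\mathbb P(\tau<\infty)\le V(x^0)/r$, which proves the second claim. Under the theorem of Chen et al., $\sum_k\E\nm{x^k-x^*}^2<\infty$, so $x^k\to x^*$ almost surely. \qed

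\subsection{Proof of Theorem~\ref{thm:main}(b)}

Let $\theta=\delta/(\delta+L)$ and $Q_j=\delta(\delta I+\nabla^2f_j(w))^{-1}$. Then $\theta I\preceq Q_j\preceq I$ and $1-\theta\le\frac32L$. Define the Fenchel gap
\[
G_j(u,y)=f_j(u)+f_j^*(y)-\ip{y,u}\ \ge\ \tfrac1{2L}\nm{y-\nabla f_j(u)}^2 .
\]
It equals the minimum of $f_j(u)-\ell(u)$ over the affine minorants $\ell$ of $f_j$ with slope $y$. The next lemma is the only place in this proof where \eqref{eq:dec} is used.

\begin{lemma}\label{lem:comp}
Fix $j$ and $u,w,y\in\R^d$. Put
\[
e=w-u,\qquad r=\nabla f_j(w)-y,\qquad S=\ip{e,\nabla f_j(w)-\nabla f_j(u)},\qquad G=G_j(u,y).
\]
Then $\nm r^2\le3L(S+G)$. Moreover there is $y^+\in\R^d$ such that, with $\zeta=y+Q_jr-y^+$,
\begin{align}
G_j(u,y^+)&\le S+(1-\theta)G,\label{eq:c1}\\
\ip{e,y-y^+}&\le-\theta\ip{e,r}+(1-\theta)G,\label{eq:c2}\\
\nm\zeta^2&\le27\Lambda L^2(S+G).\label{eq:c3}
\end{align}
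\end{lemma}

\begin{proof}
Write $y=\nabla f_j(\xi)$. Write $f_j=\sum_{l=0}^dh_l$, with $h_0=q_j$ and $h_l=\phi_{jl}(\ip{a_{jl},\cdot})$ for $l\ge1$. Let $r_l=\nabla h_l(w)-\nabla h_l(\xi)$. All the $h_l$ are convex, and
\[
\sum_lD_{h_l}(u,\xi)=G,\qquad\sum_l\big(D_{h_l}(u,w)+D_{h_l}(w,u)\big)=S .
\]
By \eqref{eq:coco}, $\nm r\le\sqrt{LS}+\sqrt{2LG}\le\sqrt{3L(S+G)}$. In the same way, $\nm{r_0}\le\sqrt{3\Lambda(S+G)}$.

Set $\theta_0=1$, and $\theta_l=\delta/(\delta+\phi_{jl}''(\ip{a_{jl},w}))\in[\theta,1]$ for $l\ge1$. Define $y^+=y+\sum_l\theta_lr_l$.

For each $l$, average the tangents to $h_l$ at $\xi$ and at $w$, with weights $1-\theta_l$ and $\theta_l$. The sum over $l$ is an affine minorant of $f_j$ with slope $y^+$. Hence
\[
G_j(u,y^+)\le\sum_l\big[(1-\theta_l)D_{h_l}(u,\xi)+\theta_lD_{h_l}(u,w)\big],
\]
which gives \eqref{eq:c1}.

Next, $-\ip{e,r_l}=D_{h_l}(u,\xi)-D_{h_l}(u,w)-D_{h_l}(w,\xi)\le D_{h_l}(u,\xi)$. Multiplying by $\theta_l-\theta\in[0,1-\theta]$ and summing gives \eqref{eq:c2}.

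Finally, let $Q'=\delta(\delta I+\nabla^2f_j(w)-\nabla^2q_j(w))^{-1}$. For $l\ge1$, the vector $r_l$ is parallel to $a_{jl}$, so $Q'r_l=\theta_lr_l$. Therefore $\zeta=(Q_j-Q')r-(I-Q')r_0$. The resolvent identity gives $\nm{Q_j-Q'}\le\frac32\Lambda$, and we also have $\nm{I-Q'}\le\frac32L$. Since $\Lambda\le L$, we obtain $\nm\zeta\le3L\sqrt{3\Lambda(S+G)}$.
\end{proof}

\paragraph{Step 1: the Lyapunov function.}
Let $\nu=\mu+1/n\le1$, $m=n\nu\ge1$, $\sigma=10^{-2}$ and $\epsilon=10^{-4}$. For a family $b=(b_1,\dots,b_n)$ of vectors, write $\nm b_\nu^2=\nu^{-1}\sum_j\nm{b_j}^2$. Define
\[
t_i=v_i-\frac{e+s}n,\qquad\cP=\sum_iG_i(u,y_i)+\frac12\nm t_\nu^2,
\]
\[
\Phi(x,u,y)=(\sigma^{-1}-\epsilon)\,n\,(f(u)-f(w^*))+\cE+\epsilon\cP,\qquad V(x)=\min_{u,y}\Phi(x,u,y).
\]
The minimum exists because $\Phi$ is continuous and $\Phi\ge\cE$ is coercive in $(u,y)$. Fix $x$ and a minimizer $(u,y)$. Apply Lemma~\ref{lem:comp} to each $y_j$, and denote the resulting objects by $r_j,S_j,G_j,y_j^+,\zeta_j$.

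We extend the moves to $(x,u,y)$ as follows. Move $j\ge1$ also replaces $y_j$ by $y_j^+$, and no other reference point ever changes. In this subsection, $\cA$ sums the changes over these extended moves. For fixed $u$, the function $\Phi$ is jointly convex in $(x,y)$. Since $V\le\Phi$, with equality at the current point,
\begin{equation}\label{eq:drift2}
\E[V(x^{k+1})\mid x^k=x]\le V(x)+\tfrac\gamma N\cA\Phi .
\end{equation}

From now on let $S=\sum_jS_j$ and $G=\sum_jG_j$, and set
\[
X=\nm e^2+\nm s^2+S,\qquad Y=G+\nm t_\nu^2,\qquad D=X+Y.
\]
Since $S\ge n\mu\nm e^2$, we have $m\nm e^2\le X$. So for every family $b$,
\begin{equation}\label{eq:cs}
\sum_j\nm{b_j}\le\sqrt m\,\nm b_\nu,\qquad\nm e\sum_j\nm{b_j}\le\sqrt X\,\nm b_\nu .
\end{equation}

\paragraph{Step 2: optimality of $u$.}
Let $p=n\nabla f(u)$ and $\tau=\sum_it_i=-n\bar y-e$. The equation $\nabla_u\Phi=0$ reads
\[
\sigma^{-1}p-\delta e-\chi(e+s)-\epsilon n\bar y+\epsilon\tau/m=0.
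\]
Equivalently,
\[
p=\sigma\big[(\delta-\epsilon)e+\chi(e+s)-\epsilon(1+1/m)\tau\big].
\]
By \eqref{eq:cs}, $\nm\tau\le\sqrt{mY}$ and $|\ip{e,\tau}|\le\sqrt{XY}$. Also $\ip{e,e+s}\ge-\frac14\nm s^2$. Hence $|\ip{e,p}|=O(D)$, and
\begin{equation}\label{eq:p}
\ip{e,p}\ge\sigma\Big(\tfrac12\nm e^2-\tfrac14\nm s^2-2\epsilon\sqrt{XY}\Big),\qquad\nm p^2\le9\sigma^2(X+\epsilon^2mY).
\end{equation}
The first inequality supplies a decrease of order $\nm e^2$, however small $\mu$ is.

\paragraph{Step 3: the small terms.}
The constant family $(e+s)/n$ has $\nu$-norm $\nm{e+s}/\sqrt m\le\sqrt{2X}$. So
\begin{equation}\label{eq:v}
\nm v_\nu\le\nm t_\nu+\sqrt{2X}=O(\sqrt D).
\end{equation}
Condition (b) and Lemma~\ref{lem:comp} give $1-\theta=O(c)$, $\sum_j\nm{r_j}^2=O(cD)$ and $\nm\zeta_\nu^2=O(cD)$. Let $v_j^+$ be the value of $v_j$ after the extended move $j$. By \eqref{eq:move},
\[
\delta d_j=Q_j(v_j-r_j),\qquad\tilde v_j=Q_jr_j+(I-Q_j)v_j,\qquad v_j^+=\zeta_j+(I-Q_j)v_j .
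\]
Since $\nu\le1$, we obtain
\begin{equation}\label{eq:small}
\sum_j\nm{d_j}^2=O(D),\qquad\sum_j\nm{\tilde v_j}^2=O(cD),\qquad\sum_j\nm{v^+_j}^2\le\nm{v^+}_\nu^2=O(cD).
\end{equation}

\paragraph{Step 4: the change in $\cE$.}
We have $\delta d_j=y_j-y_j^+-\zeta_j+Q_jv_j$. By \eqref{eq:c2},
\[
\ip{e,\delta d_j}\le-\theta\ip{e,r_j-v_j}+(1-\theta)\big(G_j+\nm e\nm{v_j}\big)+\nm e\nm{\zeta_j}.
\]
Moreover $\sum_j\ip{e,r_j-v_j}=\ip{e,n\nabla f(w)-s}=S+\ip{e,p}-\ip{e,s}$, which is $O(D)$ in absolute value. Summing over $j$ and using \eqref{eq:cs},
\[
\sum_j\ip{e,\delta d_j}\le-S-\ip{e,p}+\ip{e,s}+O(\sqrt c\,D).
\]

Now consider the terms of Lemma~\ref{lem:energy} that involve $\bar y$. For SAN they total $\frac n2\nm{\bar y}^2$. For SANA, $\delta\sum_jd_j=-n\bar y-\sum_j\tilde v_j$, so they total
\[
-\Big\langle\bar y,\sum_jd_j\Big\rangle\le3n\nm{\bar y}^2+\sum_j\nm{\tilde v_j}^2.
\]
In both cases we can use
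\[
n\nm{\bar y}^2\le\frac2n\nm p^2+2\sum_j\nm{y_j-\nabla f_j(u)}^2\le\frac2n\nm p^2+4LG.
\]
Replacing $y_j$ by $y_j^+$ after move $j$ increases $\cE$ by at most $\frac12\nm{v_j^+}^2$. Lemma~\ref{lem:energy} and \eqref{eq:small} therefore give
\[
\cA\cE\le-S-\tfrac12\nm s^2-\ip{e,p}+\tfrac6n\nm p^2+O(\sqrt c\,D).
\]
Insert \eqref{eq:p}, and use $2\sigma\epsilon\sqrt{XY}\le\sigma^2X+\epsilon^2Y$, $n\ge3$ and $m\le n$. This yields
\begin{equation}\label{eq:AE}
\cA\cE\le-\Big(\frac\sigma2-19\sigma^2\Big)X+(1+54\sigma^2)\epsilon^2Y+O(\sqrt c\,D)\le-0.003X+2\epsilon^2Y+O(\sqrt c\,D).
\end{equation}

\paragraph{Step 5: the change in $\cP$.}
The vector $\alpha_i-(w+s)/n$ is unchanged by averaging and by every move $j\ne i$. So $t_i$ changes only under move $i$. After move $j$,
\[
t_j^+=v_j^+-\frac{e+s}n-(1-\chi)\frac{v_j-\tilde v_j}{n-1}.
\]
Since $1/\nu\le n$, \eqref{eq:small} gives $\nm{\tilde v}_\nu/(n-1)=O(\sqrt{cD})$. With \eqref{eq:v} and $n\ge3$, we get
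\[
\nm{t^+}_\nu\le\tfrac12\nm t_\nu+\tfrac32\sqrt{2X}+O(\sqrt{cD}),\qquad\text{so}\qquad\nm{t^+}_\nu^2\le\tfrac12\nm t_\nu^2+9X+O(\sqrt c\,D).
\]
Together with \eqref{eq:c1}, this gives
\begin{equation}\label{eq:AP}
\cA\cP\le S-\theta G+\tfrac12\big(\nm{t^+}_\nu^2-\nm t_\nu^2\big)\le6X-\tfrac14Y+O(\sqrt c\,D).
\end{equation}

\paragraph{Step 6: conclusion.}
By \eqref{eq:AE} and \eqref{eq:AP},
\[
\cA\Phi=\cA\cE+\epsilon\cA\cP\le-2\cdot10^{-5}D+O(\sqrt c\,D).
\]
The hidden constant does not depend on $c\in(0,\frac12]$. We fix $c$ so small that $\cA\Phi\le-10^{-5}D$.

We have $\cE+\epsilon\cP=O(D)$. By \eqref{eq:p},
\[
n(f(u)-f(w^*))\le\frac{\nm p^2}{2n\mu}=O\Big(\frac{mD}{n\mu}\Big),\qquad\frac m{n\mu}=1+\frac1{n\mu}\le\frac Tn .
\]
So $V(x)=O(TD/N)$. By \eqref{eq:drift2}, $\E V(x^k)$ contracts by the factor $1-\gamma/(CT)$.

It remains to compare $V$ with the error. Choosing $(u,y)=x^*$ in $\Phi$ and using $1/\nu\le n$ gives $V(x)=O(n)\nm{x-x^*}^2$. Conversely, at the minimizer, the quantities $\nm e^2$ and $\sum_i\nm{v_i}^2$ are $O(V)$. So are
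\[
\sum_i\nm{y_i-\nabla f_i(u)}^2\le2LG\qquad\text{and}\qquad\sum_i\nm{\nabla f_i(u)-\nabla f_i(w^*)}^2\le2Ln(f(u)-f(w^*)).
\]
Also $\nm{u-w^*}^2=O(V/(n\mu))$. Thus $\nm{x-x^*}^2=O(T/n)\,V(x)$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}

Take $u=w^*$ and $y_i=\nabla f_i(w^*)$ again. Set
\[
z=e+s,\qquad b_i=v_i-\frac zn,\qquad h_i(e)=D_{f_i}(w^*+e,w^*),\qquad\Psi=\sum_ih_i^*(b_i),
\]
\[
V=\tfrac12\nm e^2+0.55\,\chi\nm z^2+\Psi .
\]
Note that $\sum_ib_i=-e$. Averaging preserves $e$ and all the $b_i$, and replaces $z$ by $e$. Move $j$ preserves $\chi z$ and the $b_i$ with $i\neq j$. It maps $(e,b_j)$ to $(e+d_j,b_j-d_j)$.

Since $\Lambda=0$, both $h_j$ and $h_j^*$ are separable in the basis $(a_{jl})_l$. We first work in one coordinate of this basis, and write $h,e,z,b$ for the corresponding scalar objects. Then $1/n\le h''\le L$. Put
\[
g=h'(e),\qquad r=g-\frac zn-b,\qquad p=\frac1{\delta+h''(e)}\in\Big[\frac1{1+L},1\Big],\qquad\Gamma=h(e)+h^*(b)-eb\ge\frac{(g-b)^2}{2L}.
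\]
The move maps $(e,b)$ to $(e-pr,b+pr)$. Strong convexity and smoothness of $h^*$ give
\[
h^*(b+pr)\le(1-p)h^*(b)+p\,h^*\Big(g-\frac zn\Big)-\frac{p(1-p)}{2L}r^2,\qquad
h^*\Big(g-\frac zn\Big)\le e\Big(g-\frac zn\Big)-h(e)+\frac{z^2}{2n}.
\]
So $\frac12e^2+h^*(b)$ changes by at most
\[
-p\Gamma+\frac{pz^2}{2n}+\frac K{2L}r^2,\qquad K=p\,(p(1+L)-1)\in[0,L].
\]
Since $r^2\le\frac{12}{11}(g-b)^2+12z^2/n^2$, this is at most
\[
-\Big(p-\frac{12}{11}K\Big)\Gamma+\Big(1+\frac{12}n\Big)\frac{z^2}{2n}.
\]
The coefficient $p-\frac{12}{11}K$ is concave in $p$. Its values at the two endpoints are $1/(1+L)$ and $1-\frac{12}{11}L$, and both are at least $0.4$. As $n\ge200$, the change is at most $-0.4\Gamma+0.53z^2/n$.

Now sum over the coordinates and over $j$, and return to vectors. The terms $\Gamma$ add up to
\[
\sum_jh_j(e)+\Psi+\nm e^2\ge\tfrac32\nm e^2+\Psi.
\]
Recalling that $z=e$ for SANA, we find for both methods
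\[
\cA V\le-0.6\nm e^2-0.4\Psi+0.53\nm z^2+0.55\,\chi(\nm e^2-\nm z^2)\le-V/28 .
\]
Apply \eqref{eq:drift} and note that $N\le T$. Finally, $\frac1{2L}\nm b^2\le h_i^*(b)\le\frac n2\nm b^2$ gives $\nm{x-x^*}^2=O(V)$ and $V=O(n)\nm{x-x^*}^2$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:complexity}}\label{app:lower}

\subsection{Reduction to a linear recursion}

In \eqref{eq:move}, replace $\nabla f_j(w)$ by $A_jw$, and replace $\nabla^2f_j(w)$ by a constant matrix $B_j\succ0$. We call the result the \emph{linear recursion}. It satisfies $\E x^{k+1}=(I+\frac\gamma N\cB)\E x^k$, where
\begin{equation}\label{eq:B}
(\cB x)_w=\sum_jd_j,\qquad(\cB x)_{\alpha_i}=-d_i+\frac{1-\chi}n\sum_jd_j-\frac\chi ns .
\end{equation}
If $\cB x^0=\lambda x^0$ with $\lambda$ real, then Jensen's inequality gives
\begin{equation}\label{eq:eig}
\E\nm{x^k}^2\ge(1+\gamma\lambda/N)^{2k}\nm{x^0}^2 .
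\end{equation}
The next lemma lets us realize $B_j\ne A_j$ by actual functions, for any finite number of iterations.

\begin{lemma}\label{lem:bump}
Let $Z\subset\R$ be finite and let $h,\ell>0$. There is $\phi\in C^\infty(\R)$ with $-h\le\phi''\le\ell$ everywhere, and with $\phi'=0$ and $\phi''=\ell$ on $Z$.
\end{lemma}

\begin{proof}
Choose an even, smooth, compactly supported $\psi$ with $\psi(0)=\ell$, $-h\le\psi\le\ell$ and $\int\psi=0$. Set
\[
\phi'(t)=\int_{-\infty}^t\sum_{z\in Z}\psi\big((t'-z)/\varepsilon\big)\,dt',
\]
with $\varepsilon$ so small that the summands have disjoint supports. Since $\psi$ is even, $\int_{-\infty}^0\psi=0$. Hence $\phi'$ vanishes on $Z$.
\end{proof}

Given unit vectors $a_j$, a point $x^0$ and a horizon $k$, we choose $Z$ as follows. It consists of $0$ and all the numbers $\ip{a_j,w}$, where $w$ is reachable by the linear recursion within $k$ iterations. This set is finite. Suppose that $B_j=A_j\pm\ell a_ja_j^\top$, and let
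\begin{equation}\label{eq:hard}
f_j(w)=\tfrac12\ip{w,A_jw}\pm\phi(\ip{a_j,w}).
\end{equation}
Then $x^*=0$. At every reachable $w$ we have $\nabla f_j(w)=A_jw$ and $\nabla^2f_j(w)=B_j$. By induction, the method coincides with the linear recursion for $k$ iterations.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Scalar eigenvalues.}
Let $d=1$, $A_j=A>0$, $B_j=B$ and $p=1/(\delta+B)$. By \eqref{eq:B}, every nonzero state with $w=s=0$ is an eigenvector with eigenvalue $-p$.

Next consider the states in which all the $\alpha_i$ are equal. For SANA they have eigenvalue $-npA$. For SAN, $\cB$ acts on them by $(w,s)\mapsto(ps-npAw,\ npAw-(p+1)s)$. Its characteristic polynomial
\[
(\lambda+npA)(\lambda+p+1)-np^2A
\]
is positive at $0$ and negative at $-npA$. So both methods have an eigenvalue in $[-npA,0)$ and an eigenvalue in $(-\infty,-npA]$.

\paragraph{Part (i).}
The choice $A=B=L$ gives an eigenvalue with $|\lambda|/N\le\frac3{2n(1+L)}$. The choice $A=B=\mu$ gives one with $|\lambda|/N\le\frac32\mu$. Both are quadratic problems, and one of the two bounds is at most $3/T$. Since $T\ge3+3\mu+1/\mu>6$, the claim follows from \eqref{eq:eig}.

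\paragraph{Part (ii).}
Use \eqref{eq:hard} with the minus sign, $a_j=1$, $A=L-\mu$, $\ell=L-2\mu$ and $h=\mu$. Then $B=\mu$ and $\mu\le f_j''\le L$, so this is an L2-regularized GLM. Moreover
\[
\frac{\gamma npA}N\ge\frac34\cdot\frac{\gamma L}{2(1+\mu)}\ge3 .
\]
So some eigenvalue satisfies $|1+\gamma\lambda/N|\ge2$, and \eqref{eq:eig} gives \eqref{eq:growth}.

\paragraph{Part (iii).}
Let $\nu=\mu+1/n$. The hypothesis implies $\nu\le\Lambda/(2\cdot10^5)$. Give $\lfloor n/2\rfloor$ indices the sign $\varsigma_j=1$, and as many the sign $\varsigma_j=-1$. For these indices set
\[
\xi_j=\big(\sqrt\nu,\ \varsigma_j\sqrt\Lambda/2\big),\qquad a_j=(1,\varsigma_j)/\sqrt2,\qquad A_j=2\nu I+\xi_j\xi_j^\top,\qquad B_j=A_j+\tfrac L2a_ja_j^\top .
\]
Use \eqref{eq:hard} with the plus sign, $\ell=L/2$ and $h=\nu$. If $n$ is odd, let the remaining function be $\nu\nm w^2$, with $A_j=B_j=2\nu I$.

All the Hessians lie between $\nu I$ and $(3\nu+\Lambda/4+L/2)I\preceq LI$. The decomposition \eqref{eq:dec} holds with $q_j(w)=\frac12\ip{\xi_j,w}^2$ for the signed indices. Indeed $\nm{\xi_j}^2\le\Lambda$, and $\nu\nm w^2+\phi(\ip{a_j,w})$ is convex and separable in an orthonormal basis containing $a_j$.

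By \eqref{eq:eig}, it suffices to find an eigenvalue $\lambda>1$ of $\cB$. For $\lambda\ge1$, define
\[
\omega=(1+\lambda)^{-\chi},\qquad C_j=I+\lambda(\delta I+B_j),\qquad K(\lambda)=I+\sum_jC_j^{-1}\Big(A_j-\frac\omega nI\Big).
\]
Indices of opposite signs contribute opposite off-diagonal entries, so $K(\lambda)$ is diagonal.

At $\lambda=1$ we have $I\preceq C_j\preceq3I$. Let $\beta=\sqrt{\nu\Lambda}/2$. Each signed index contributes to $K_{11}(1)$ the amount
\[
(C_j^{-1})_{11}\Big(3\nu-\frac\omega n\Big)-\frac{\beta(\beta+L/4)}{\det C_j}\le3\nu-\frac{L\sqrt{\nu\Lambda}}{72}.
\]
The remaining index, if there is one, contributes at most $2\nu$. There are at least $2n/3$ signed indices, and $1\le n\nu$. Hence
\[
K_{11}(1)\le n\Big(4\nu-\frac{L\sqrt{\nu\Lambda}}{108}\Big)<0,
\]
because $\Lambda L^2>432^2\nu$. On the other hand, $K_{11}(\lambda)\to1$ as $\lambda\to\infty$. So $K_{11}(\lambda)=0$ for some $\lambda>1$.

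For this $\lambda$, set
\[
w=(1,0),\qquad b_j=C_j^{-1}\Big(A_j-\frac\omega nI\Big)w,\qquad\alpha_j=b_j+\frac\omega nw.
\]
Then $\sum_jb_j=-w$. So $s=(\omega-1)w$, which is zero for SANA, as required. Also
\[
d_j=-(\delta I+B_j)^{-1}(C_j-I)b_j=-\lambda b_j.
\]
Since $(1-\chi)\lambda+\chi(1-\omega)=\lambda\omega$, equation \eqref{eq:B} gives $\cB x=\lambda x$. \qed

\subsection{Proof of Corollary~\ref{cor:complexity}}

\paragraph{Upper bounds.}
Rescaling multiplies $\mu,L,\Delta$ and $\Lambda$ by $\eta$, so $T$ becomes $n(1+\eta L)+1/(\eta\mu)$. Apply Theorem~\ref{thm:main} with $\gamma=1$ as follows.
\begin{itemize}
\item For quadratics, use (a) with $\eta=1/\sqrt{n\mu L}$. Then $T=n+2\sqrt{n\kappa}$.
\item For L2-regularized GLMs, use (b) with $\Lambda=0$ and $\eta=c/L$. Then $T=O(n+\kappa)$.
\item In general, use (b) with $\Lambda=L$ and $\eta=c/(n^{1/3}L)$. This is allowed because $(\eta L)^3\le c/n$. Then $T=O(n+n^{1/3}\kappa)$.
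\end{itemize}

\paragraph{Lower bounds.}
Let $t$ be achieved with some $\eta$ and $\gamma$. From now on, $\mu,L,T$ denote the rescaled quantities. The problems of Theorem~\ref{thm:lower}(i) belong to all three classes. Since $3\gamma/T\le\frac12$, letting $k\to\infty$ gives
\[
t\ge\frac T{12\gamma}\ge\frac{n+2\sqrt{n\kappa}}{12}.
\]
This settles the quadratic case.

For the other two classes, Theorem~\ref{thm:lower}(ii) forces $\gamma L<8(1+\mu)$. Then $T/\gamma\ge(1+1/\mu)/\gamma\ge\kappa/8$, so $t=\Omega(n+\kappa)$.

For the class of all problems, apply Theorem~\ref{thm:lower}(iii) with both $L$ and $\Lambda$ replaced by $\min\{L,1\}$. It forces $\min\{L,1\}^3<2\cdot10^5(\mu+1/n)$. There are three cases.
\begin{itemize}
\item If $L\le1$ and $\mu\le1/n$, then $L=O(n^{-1/3})$. So $T\ge\kappa/L=\Omega(n^{1/3}\kappa)$.
\item If $L\le1$ and $\mu>1/n$, then $\kappa=O(\mu^{-2/3})=O(n^{2/3})$. So $T\ge n=\Omega(n^{1/3}\kappa)$.
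\item If $L>1$, then $n=O(1)$ or $\mu=\Omega(1)$. If $n=O(1)$, the bound $t=\Omega(\kappa)$ suffices. If $\mu=\Omega(1)$, then $T\ge nL=\Omega(n\kappa)$.
\end{itemize}
In every case $t=\Omega(n+n^{1/3}\kappa)$. \qed

\end{document}
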